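# Regularity and the Lavrentiev gap in symmetric duality for variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric dual variational problems are usually posed over piecewise smooth arcs. We study whether this class is adequate for C² integrands that satisfy strict Legendre conditions of opposite signs in the two velocities, with no upper growth condition. Every absolutely continuous saddle point is shown to be locally C^{1,1} outside a closed null set. In contrast with minimization, every closed null set occurs for some C^∞ *autonomous* integrand. Another autonomous integrand has a saddle point in W^{1,2}, although its min–max and max–min over piecewise smooth arcs differ. Under coercivity and pseudoinvexity with pointwise C¹ kernels compatible with the constraint cones, and for interior end values, a C^{1,1} saddle point exists in the piecewise smooth class. With a bracketing condition on the ratios, this gives strong duality with attainment for multiobjective fractional problems with fixed weights.

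*Keywords:* Symmetric duality; Variational problems; Saddle points; Partial regularity; Lavrentiev phenomenon; Pseudoinvexity

## 1. Introduction

Two programs are symmetric duals when each arises from the other by the same rule. Such pairs go back to Dorn [11] and Dantzig et al. [9]. Mond and Hanson [17] carried them over to variational problems, and Smart and Mond [18] replaced convexity by invexity. Continuous versions of the multiobjective fractional pair of Weir [19] were studied by Chen [5] and Kim et al. [15], and under pseudoinvexity by Ahmad [1].

Strong duality in this literature is conditional: an optimal piecewise smooth arc is supposed to exist and to be nondegenerate. Under the hypotheses of weak duality, a common solution of the two programs is a saddle point of one scalar integral. The theory therefore rests on two prior questions. Are saddle points smooth? Do piecewise smooth arcs give the correct value?

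For minimization the answers are classical. Tonelli's theorem says that minimizers of regular integrals are smooth outside a closed null set [3,6]. Ball and Mizel [3] showed that this set can be nonempty, and Davie [10] that it can be any closed null set; see also [8,13,14]. These examples depend explicitly on time. For autonomous coercive integrands, Clarke and Vinter [6] proved that minimizers are Lipschitz, and Alberti and Serra Cassano [2] that there is no Lavrentiev gap. Saddle points have been studied under convexity–concavity in states and velocities jointly by Goebel [12], and locally by Kunisch and Schröder [16]. We know of no earlier counterpart of Tonelli's theory for them.

The purpose of this paper is to supply one. Tonelli's theorem extends to saddle points of regular integrands (Theorem 1). Both theorems on autonomous integrands fail, already for two scalar arcs (Theorems 2 and 3). On the other hand, for regular coercive integrands and interior end values, the pseudoinvexity used in [1] for weak duality also bounds the velocities. This yields existence (Theorem 4) and, when the ratios can be bracketed, strong duality without assuming an optimal solution (Theorem 5).

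## 2. Notations and preliminaries

Let $I=[a,b]$. Let $K_1\subset R^n$ and $K_2\subset R^m$ be closed convex cones, for example orthants or the whole spaces. Put $K=K_1\times K_2$ and $K^*=\{\mu:\mu\cdot z\ge0\text{ for all }z\in K\}$, and define $K_1^*,K_2^*$ likewise.

An arc is *smooth* if it belongs to $W^{2,\infty}=C^{1,1}$. It is *piecewise smooth* if it is continuous and consists of finitely many smooth pieces. The symbol $D$ denotes the almost everywhere derivative in $t$, and $C$ a constant that may change from line to line. For $z=(x,y)$ put
$$J(x,y)=\int_a^bL(t,x,\dot x,y,\dot y)\,dt .$$
We use the same notation on subintervals.

**Definition 1.** $L$ is *regular* if it is $C^2$ on $I\times R^{2n+2m}$, with $L_{\dot x\dot x}$ positive definite and $L_{\dot y\dot y}$ negative definite everywhere. It is *coercive* if for each $M$ there are a constant $C$ and a nondecreasing $\theta\ge0$, with $\theta(s)/s\to\infty$, such that
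$$L\ge\theta(|\dot x|)-C(1+|x|)\ \text{ if }|y|+|\dot y|\le M,\qquad -L\ge\theta(|\dot y|)-C(1+|y|)\ \text{ if }|x|+|\dot x|\le M .$$

**Definition 2.** Let $1\le r\le\infty$. An arc $z=(x,y)\in W^{1,r}(I;K)$ along which $L$ is integrable is a *saddle point in* $W^{1,r}$ if
$$J(x,v)\le J(x,y)\le J(u,y)$$
for all $(u,v)\in W^{1,r}(I;K)$ with the same end values as $z$. Each inequality is required whenever its integrals exist in $[-\infty,\infty]$. The *singular set* of $z$ consists of the points of $I$ in no neighbourhood of which $z$ is smooth.

For regular $L$ put $P=(L_{\dot x},-L_{\dot y})$ and
$$\mu=(\mu_1,\mu_2)=(L_x-DL_{\dot x},\,-L_y+DL_{\dot y})=B(t,z,\dot z)-A(t,z,\dot z)\ddot z .$$
Here $A=P_{\dot z}$ and $B$ are continuous. The symmetric part of $A$ is $\operatorname{diag}(L_{\dot x\dot x},-L_{\dot y\dot y})$, which is positive definite.

**Definition 3.** An arc $z\in W^{2,2}$ with values in $K$ is *stationary* if $\mu\in K^*$ and $z\cdot\mu=0$ almost everywhere.

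For such an arc and almost every $t$, the function $s\mapsto\mu(t)\cdot z(s)$ has a minimum at $s=t$. Hence $\mu\cdot\ddot z\ge0$, that is, $\ddot z\cdot A\ddot z\le B\cdot\ddot z$. Consequently
$$|\ddot z|\le C(M)\quad\text{a.e. where }|z|+|\dot z|\le M. \tag{1}$$
In particular, stationary arcs are smooth.

In the next lemma $L_q$ is a family of regular integrands, indexed by a compact convex set $Q\subset R^k$ and continuous in $q$ locally in $C^2$. The penalization in its proof is the usual one for variational inequalities [4].

**Lemma 1.** *Let $\ell:[c,d]\to K$ be affine and let $\rho>0$. Suppose that for $q\in Q$ and $c<\tau\le d$, no stationary arc of $L_q$ on $[c,\tau]$ that agrees with $\ell$ at $c$ and $\tau$ satisfies $\rho<\|\dot z-\dot\ell\|_\infty\le\rho+1$. Let $\Gamma:C^1([c,d];R^{n+m})\to Q$ be continuous. Then there are $q\in Q$ and a stationary arc $z$ of $L_q$ on $[c,d]$, with the end values of $\ell$, such that $\|\dot z-\dot\ell\|_\infty\le\rho$ and $q=\Gamma(z)$.*

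**Proof.** Let $\pi$ be the projection onto $K$, and put $n_\varepsilon(z)=(z-\pi z)/\varepsilon$. This map is Lipschitz and monotone, $-n_\varepsilon\in K^*$, and $z\cdot n_\varepsilon=\varepsilon|n_\varepsilon|^2$.

Let $Z$ be the space of $C^1$ arcs on $[0,1]$ vanishing at both ends, with norm $\|\zeta\|=\|\zeta'\|_\infty$. For $(\zeta,q)\in Z\times Q$ put
$$h=(d-c)\min\{1,(\rho+1-\|\zeta\|)_+\}.$$
Define $\tilde\zeta\in Z$ by $\tilde\zeta''(s)=hA^{-1}(B+n_\varepsilon(z))$, where the right side is evaluated for $L_q$ at
$$t=c+hs,\qquad z=\ell(t)+h\zeta(s),\qquad \dot z=\dot\ell+\zeta'(s).$$
Also put $\hat z(t)=\ell(t)+(d-c)\zeta\big(\frac{t-c}{d-c}\big)$.

The map $(\zeta,q)\mapsto(\tilde\zeta,\Gamma(\hat z))$ is continuous. Its range is relatively compact, since $h=0$ for $\|\zeta\|\ge\rho+1$. By Schauder's theorem it has a fixed point. There $h>0$, because $h=0$ would give $\zeta=0$ and then $h=d-c$. Thus $\|\zeta\|<\rho+1$, and $A\ddot z=B+n_\varepsilon(z)$ on $[c,c+h]$.

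Since $n_\varepsilon(z)$ vanishes at both ends, monotonicity gives
$$\int n_\varepsilon(z)\cdot\ddot z=-\int D[n_\varepsilon(z)]\cdot\dot z\le0 .$$
Hence $\int|\ddot z|^2\le Ch$, that is, $\|\zeta''\|_2\le Ch$, uniformly in $\varepsilon$. So $n_\varepsilon(z)$ is bounded in $L^2$. Also $h$ is bounded away from zero, because either $h=d-c$ or $\rho<\|\zeta\|\le Ch$.

As $\varepsilon\to0$ along a subsequence, $q$ and $h$ converge, and $\zeta$ converges in $C^1$ and weakly in $W^{2,2}$. Since $\mu=-n_\varepsilon(z)$, the listed properties of $n_\varepsilon$ show that the limit arc is stationary. The hypothesis forces $\|\zeta\|\le\rho$. Thus $h=d-c$, $z=\hat z$ and $q=\Gamma(z)$. □

## 3. Partial regularity

Tonelli compared a minimizer with a short smooth extremal; see also [7]. For saddle points we close this comparison with the chain of inequalities familiar from weak duality. Coercivity is not needed.

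**Theorem 1 (Partial regularity).** *Let $L$ be regular and let $z$ be a saddle point in $W^{1,r}$. Its singular set is*
$$E=\Big\{t_0\in I:\ \lim_{t\to t_0}\frac{|z(t)-z(t_0)|}{|t-t_0|}=\infty\Big\}.$$
*This set is closed and null, and $z$ is stationary on every compact interval in $I\setminus E$.*

**Proof.** Points of $E$ are clearly singular. Let $t_0\notin E$. By continuity of $z$, there are $M$ and arbitrarily short intervals $[c,d]$, each a neighbourhood of $t_0$ in $I$, with $|z(d)-z(c)|\le M(d-c)$. Put $h=d-c$, and let $\ell$ be the chord of $z$ on $[c,d]$.

Consider a stationary arc on $[c,\tau]$ that agrees with $\ell$ at its ends and whose velocity is within $2$ of $\dot\ell$. By (1), its velocity is within $Ch$ of $\dot\ell$. For small $h$, Lemma 1 therefore applies with $\rho=1$ and $Q$ a point. It gives a stationary arc $(u,v)$ on $[c,d]$ with the end values of $z$ and speed at most $M+1$.

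Put $e=x-u$, $N=\int_c^d|\dot e|$ and $\omega(s)=s^2/(1+s)$. Then $\|e\|_\infty\le N$, and $N\to0$ as $h\to0$. Suppress the arguments $t,v,\dot v$. Convexity in $\dot x$, which is uniform on the unit ball about $\dot u$, gives
$$L(x,\dot x)\ge L(x,\dot u)+L_{\dot x}(x,\dot u)\cdot\dot e+c_0\,\omega(|\dot e|).$$
Expanding in $x$ at the bounded velocity $\dot u$, we obtain
$$L(x,\dot x)-L(u,\dot u)\ge L_x(u,\dot u)\cdot e+L_{\dot x}(u,\dot u)\cdot\dot e+c_0\,\omega(|\dot e|)-C|e||\dot e|-C|e|^2,$$
with $c_0>0$ and $C$ independent of $h$. The two linear terms integrate to $\int\mu_1\cdot e=\int\mu_1\cdot x\ge0$. Since $\omega$ is convex, Jensen's inequality gives, on $[c,d]$,
$$J(x,v)-J(u,v)\ge N^2\Big(\frac{c_0}{h+N}-C(1+h)\Big).$$
So for small $h$ we have $J(x,v)\ge J(u,v)$, with equality only if $x=u$. In the same way $J(u,y)\le J(u,v)$, with equality only if $y=v$. The pointwise bounds also show that both mixed integrals exist in the extended sense.

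Extend $u$ by $x$ and $v$ by $y$ outside $[c,d]$. The saddle property then yields, on $[c,d]$,
$$J(u,v)\le J(x,v)\le J(x,y)\le J(u,y)\le J(u,v).$$
Hence $z=(u,v)$ on $[c,d]$. Thus $E$ is the singular set, which is closed by definition. It is null because $z$ is differentiable almost everywhere. □

**Remark 1.** In the multiobjective setting it is essential that both programs use the same weights. The integrands $L^\pm=\frac12\dot x^2\pm\dot x\dot y-\frac12\dot y^2$ are regular. For *any* $x=y\in W^{1,2}$, the arc $x$ minimizes $\int L^-$ against $y$, and $y$ maximizes $\int L^+$ against $x$.

## 4. Autonomous self-dual problems

In this section $I=[-1,1]$, $n=m=1$ and $K=R^2$. An autonomous integrand is *self-dual* if $L(y,\dot y,x,\dot x)=-L(x,\dot x,y,\dot y)$.

**Theorem 2 (Singular sets).** *Let $E\subset I$ be a nonempty closed null set and let $0<\delta<1$. There is a self-dual $C^\infty$ integrand*
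$$L_0=\tfrac12\dot x^2-\tfrac12\dot y^2+W(x,\dot x,y,\dot y),$$
*with $W$ and its Hessian in $(\dot x,\dot y)$ bounded by $\delta$, and an arc $X$ such that $(X,X)$ is the unique saddle point in $W^{1,2}$ with its end values. The singular set of $(X,X)$ is $E$.*

**Proof.** *The arc.* Put $N_j=\{t\in R:\operatorname{dist}(t,E)\le\rho_j\}$. As $E$ is compact and null, we may choose $\rho_1=1$ and then $\rho_{j+1}>0$ with
$$\rho_{j+1}\le\rho_j/4,\qquad (j+2)|N_{j+1}|\le\rho_j^2/64 .$$
Take $\chi_j\in C^\infty(R;[0,1])$ equal to $1$ where $\operatorname{dist}(t,E)\le\rho_j/2$ and to $0$ outside $N_j$. For $0<\kappa\le1$ put
$$\psi=1+\kappa\sum_{j\ge1}\chi_j .$$
This function is continuous with values in $[1,\infty]$, infinite exactly on $E$, and $C^\infty$ elsewhere. Since $\psi\le1+i$ on $N_i\setminus N_{i+1}$,
$$\int_{N_{j+1}}\psi\le\rho_j^2/32,\qquad \int_R(\psi-1)\le5\kappa .$$

We claim that for every $h>0$ there is a closed neighbourhood $N$ of $E$ such that
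$$\int_N\psi\le h^2/2,\qquad \psi(s)\le\psi(t)+2\kappa\quad\text{if }s\notin N,\ |s-t|\le h. \tag{2}$$
Take $N=N_{i+1}$, where $i$ is the least index with $\rho_i\le4h$. The first inequality is immediate.

For the second we may assume $t\notin E$. Let $\nu(t)$ be the number of $j$ with $\operatorname{dist}(t,E)\le\rho_j/2$. Then $\kappa\nu\le\psi-1\le\kappa(\nu+1)$. If $\psi(s)>\psi(t)+2\kappa$, then $j=\nu(s)-1$ exceeds $\nu(t)$. Hence $\operatorname{dist}(t,E)>\rho_j/2$ and $\operatorname{dist}(s,E)\le\rho_{j+1}/2$. It follows that $h\ge\rho_j/4$, so $j\ge i$ and $s\in N_{j+1}\subset N$. This proves (2).

Put $X(t)=\int_0^t\sqrt\psi$. This is a homeomorphism of $R$ with $1$-Lipschitz inverse. It belongs to $W^{1,2}(I)$ and has singular set $E$.

*The integrand.* Put $\Psi=\psi\circ X^{-1}$. Let $\gamma$ be an odd nondecreasing $C^\infty$ function with $|\gamma(s)|\le|s|$, equal to $s$ on $[-2\kappa,2\kappa]$ and constant on $[3\kappa,\infty)$. Fix $H\in C^\infty(R;[0,1])$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Define
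$$W=\tfrac12\,\gamma\big(\Psi(x)-\Psi(y)\big)\Big[1-H\Big(\frac{\dot x^2}{\Psi(x)}\Big)H\Big(\frac{\dot y^2}{\Psi(y)}\Big)\Big],$$
with $W=0$ if $\Psi(x)=\Psi(y)=\infty$.

Each factor $H$ equals $1$ near any point where its denominator is infinite. So the bracket is $C^\infty$, and it vanishes near points where both denominators are infinite. Where exactly one is infinite, the factor $\gamma$ is locally constant. Hence $W$ is $C^\infty$. Since $\Psi\ge1$, both $W$ and its velocity Hessian are bounded by $C\kappa$, with $C$ depending only on $H$. We choose $\kappa$ so that $C\kappa\le\delta$. Self-duality is evident, and it gives $J_0(X,X)=0$ for the integral $J_0$ of $L_0$.

*The saddle property.* Let $x\in W^{1,2}$, $x\ne X$, have the end values of $X$. Put $\phi=X^{-1}\circ x$ and $h=\max_I|\phi(t)-t|>0$. Take $N$ from (2). Let $\tilde\psi$ be the bounded function equal to $1$ on $N$ and to $\psi$ elsewhere. Almost everywhere,
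$$\dot x^2\ge\tilde\psi(\phi)\dot\phi^2,\qquad \gamma\big(\psi(\phi)-\psi(t)\big)\ge\tilde\psi(\phi)-\psi(t).$$
Where $\phi\notin N$, these follow from the chain rule, from (2), and from $\gamma(s)\ge s$ for $s\le2\kappa$. Where $\phi\in N$, they follow from $|\dot\phi|\le|\dot x|$ and
$$\gamma(\psi(\phi)-\psi(t))\ge\gamma(1-\psi(t))\ge1-\psi(t).$$

Along $y=X$ we have $\dot y^2=\Psi(y)$, so the bracket in $W$ equals $1$. Also $\int_I\tilde\psi(\phi)\dot\phi=\int_I\tilde\psi$. Therefore
$$2J_0(x,X)\ge\int_I\tilde\psi(\phi)(\dot\phi^2+1)-2\int_I\psi=\int_I\tilde\psi(\phi)(\dot\phi-1)^2-2\int_I(\psi-\tilde\psi).$$
Since $\phi(\pm1)=\pm1$, the first term on the right is at least $2h^2$. By (2), the subtracted term is at most $h^2$. Thus
$$J_0(x,X)\ge h^2/2. \tag{3}$$
By self-duality, $(X,X)$ is a saddle point. Any saddle point $(x,y)$ with the same end values satisfies $0\le J_0(x,X)\le J_0(x,y)\le J_0(X,y)\le0$, so it equals $(X,X)$ by (3). □

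The next construction offers the maximizing player two rewards at every small scale, one just before the singular instant and one just after it. Against $X$ there is too little time to collect both at a profit. A Lipschitz opponent must slow down at some scale, and this leaves enough time.

**Theorem 3 (Duality gap).** *There is an autonomous, self-dual, regular and coercive $C^\infty$ integrand that has a saddle point in $W^{1,2}$ of value $0$ and satisfies*
$$\sup_y\inf_xJ(x,y)<0<\inf_x\sup_yJ(x,y).$$
*Here $x$ and $y$ range over the piecewise smooth arcs with the end values of the saddle point. The same holds for Lipschitz arcs.*

**Proof.** Use the preceding construction with $E=\{0\}$, $\delta=1/100$, $\psi$ even and $5\kappa\le\delta$. Then $X(\pm1)=\pm\alpha$, where $1\le\alpha\le1+\delta/2$. All arcs below have these end values. Put
$$\mathcal E(x)=\tfrac12\int_I(\dot x-\alpha)^2=\tfrac12\int_I\dot x^2-\alpha^2 .$$
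Then
$$|J_0(x,y)-\mathcal E(x)+\mathcal E(y)|\le2\delta,\qquad \mathcal E(X)\le\delta/2. \tag{4}$$

*The integrand.* Let $j_0$ be a large integer. We write $o(1)$ for quantities that tend to zero as $j_0\to\infty$, uniformly in the arcs and in $j\ge j_0$. For $j\ge j_0$ put
$$T_j^\pm=\pm[4^{-j-1},4^{-j}],\qquad y_j^\pm=2\pm32\cdot2^{-j},\qquad Y_j^\pm=\{y:|y-y_j^\pm|\le8\cdot2^{-j}\},$$
$$V_j=\min_{|t|\le4^{-j}}\sqrt{\psi(t)},\qquad M_j=\sqrt{V_j}.$$
Then $V_j\uparrow\infty$. We may assume that $M_{j_0}\ge2$ and that all $Y_j^\pm$ lie in $(3/2,5/2)$. Choose $C^\infty$ functions as follows:

- $w_j^\pm\ge0$ is supported in the interior of $X(T_j^\pm)$, has integral $3$, and is at most $8\cdot4^j/V_j$. This is possible since $|X(T_j^\pm)|\ge\frac34\,4^{-j}V_j$.
- $\beta_j^\pm$ takes values in $[0,1]$, is supported in $Y_j^\pm$, and equals $1$ at $y_j^\pm$.
- $\sigma\ge0$ is convex, with $s-1\le\sigma(s)\le s_+$.

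Define
$$R(x,\dot x,y)=\sum_{j\ge j_0}\sum_\pm w_j^\pm(x)\,\beta_j^\pm(y)\,\sigma(\dot x-M_j),\qquad L=L_0+R(x,\dot x,y)-R(y,\dot y,x).$$
For bounded $\dot x$ only finitely many terms of $R$ are nonzero. So $R$ is $C^\infty$, and it is bounded when $\dot x$ is bounded. It is also nonnegative and convex in $\dot x$. Hence $L$ is regular, coercive and self-dual.

*$(X,X)$ is a saddle point.* Let $y\in W^{1,2}$. Say that $y$ *visits* $(j,\pm)$ if $y(t)\in Y_j^\pm$ at some interior point $t$ of $T_j^\pm$. The corresponding term of $\int R(X,\dot X,y)$ vanishes if there is no visit, and in any case it is at most $\int w_j^\pm(X)\dot X=3$. If there are no visits, then $J(X,y)\le J_0(X,y)\le0$.

Suppose that $y$ visits $\nu\ge1$ distinct indices, at times $t_1<\dots<t_\nu$. For two consecutive visits, let $j$ be the smaller of the two integers involved. The positions differ by at least $4\cdot2^{-j}$, and the times by at most $2\cdot4^{-j}$. So the interval between them contributes at least $4$ to $\frac12\int\dot y^2$. The intervals $[-1,t_1]$ and $[t_\nu,1]$ together contribute at least
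$$\tfrac12(2+\alpha)^2+\tfrac12(2-\alpha)^2-o(1)=4+\alpha^2-o(1).$$
Thus $\mathcal E(y)\ge4\nu-o(1)$. In particular only finitely many indices are visited, and $J(X,y)$ exists in $[-\infty,\infty)$. Taking $\nu$ to be their total number, we get from (4)
$$J(X,y)\le3\delta-4\nu+o(1)+3\nu<0$$
for large $j_0$. By self-duality, $(X,X)$ is a saddle point of value $0$.

*The gap.* Let $x$ be Lipschitz, and put $h=\max_I|X^{-1}(x(t))-t|$. There are three cases.

(i) Suppose $\max x\ge3/2$. Then $\mathcal E(x)\ge\max_I|x(t)-\alpha t|^2>0.24$. For $y(t)=\alpha t$ we have $R(y,\dot y,x)=0$. Hence $J(x,y)>0.2$ by (4).

In the other two cases $\max x<3/2$, so that $R(y,\dot y,x)=0$ for every $y$.

(ii) Suppose $h\ge4^{-j_0}$. We have $J(x,y)\ge J_0(x,y)$, and $J_0(x,\cdot)$ is continuous on $W^{1,2}$. Approximating $X$ by piecewise affine arcs and using (3), we get $\sup_yJ(x,y)\ge16^{-j_0}/2$.

(iii) Suppose $h<4^{-j_0}$. Let $t_j^\pm$ be the first time at which $x$ equals $X(\pm4^{-j})$. Then
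$$t_j^-<t_{j+1}^-<t_{j+1}^+<t_j^+,\qquad |t_j^\pm|\le2\cdot4^{-j_0}.$$
Put $\Delta_j=t_j^+-t_j^-$. We have $4^{j_0}\Delta_{j_0}\le4$, whereas $4^j\Delta_j\ge2V_j/\|\dot x\|_\infty\to\infty$. So some $j\ge j_0$ satisfies
$$4^j\Delta_j\le2^{13}<4^{j+1}\Delta_{j+1}.$$
Let $y$ equal $y_j^-$ on $[t_j^-,t_{j+1}^-]$ and $y_j^+$ on $[t_{j+1}^+,t_j^+]$, and let it be affine on the three remaining intervals. The middle interval contributes $\frac12(64\cdot2^{-j})^2/\Delta_{j+1}<1$ to $\frac12\int\dot y^2$. Hence $\mathcal E(y)\le5+o(1)$. On each of the two intervals where $y$ is constant,
$$\int R(x,\dot x,y)\ge\int w_j^\pm(x)(\dot x-M_j-1)\ge3-2^{16}\,\frac{M_j+1}{V_j}=3-o(1).$$
By (4), $J(x,y)\ge1-2\delta-o(1)\ge1/2$ for large $j_0$.

In all cases the supremum of $J(x,y)$ over piecewise affine $y$ is at least $16^{-j_0}/2$. This proves the right-hand inequality for both classes of arcs. The left-hand one follows by self-duality. □

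## 5. Symmetric duality

We use Definition 3 of [1] with a continuously differentiable kernel.

**Definition 4.** $J$ is *pseudoinvex in $x$ and $\dot x$* if there is a $C^1$ function $\eta(t,x,\dot x,u,\dot u)\in R^n$, vanishing when $x=u$, such that for all piecewise smooth $x,u:I\to R^n$ and $y:I\to R^m$,
$$S:=\int_a^b\big[\eta\cdot L_x(t,u,\dot u,y,\dot y)+D\eta\cdot L_{\dot x}(t,u,\dot u,y,\dot y)\big]dt\ge0\ \Longrightarrow\ J(x,y)\ge J(u,y).$$
Pseudoinvexity of $-J$ in $y$ and $\dot y$, with kernel $\xi(t,v,\dot v,y,\dot y)$, is defined symmetrically.

For a family $L_q$ as in Lemma 1, with integrals $J_q$, we assume the following throughout this section.

**(H)** The integrands $L_q$ are regular, and coercive uniformly in $q\in Q$. Each $J_q$ is pseudoinvex in $x,\dot x$ and each $-J_q$ is pseudoinvex in $y,\dot y$, with kernels independent of $q$. Moreover, $\eta+u\in K_1$ for $x,u\in K_1$, and $\xi+y\in K_2$ for $v,y\in K_2$.

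We often omit the index $q$. Every statement about $\eta$ has a counterpart for $\xi$.

**Lemma 2.** *The kernel $\eta$ is independent of the velocities. For each $t_0\in I$, $u_0\in R^n$ and $e\ne0$ there is $x_0$ with $\eta(t_0,x_0,u_0)\cdot e>0$.*

**Proof.** Take $y=0$. By regularity and coercivity, $\dot u\mapsto p=L_{\dot x}(t,u,\dot u,0,0)$ is a diffeomorphism of $R^n$.

Fix $x_0,u_0$ and an interior point $t_0$. Suppose that the form $p\cdot(\eta_{\dot x}\,d\dot x+\eta_{\dot u}\,d\dot u)$, taken at $(t_0,x_0,u_0)$, has a nonzero integral $\Theta$ along some segment in $(\dot x,\dot u)$-space. Orient the segment so that $\Theta>0$.

Start from $(x_0,u_0)$ at time $t_0$. On $[t_0,t_0+h]$ let $(\dot x,\dot u)$ run through the segment $N$ times, jumping back after each passage. Keep both arcs constant afterwards. Before $t_0$, keep $x$ constant and let $u$ be a fixed zigzag. By coercivity, the zigzag can be taken so steep that $J(u,0)>J(x,0)$ for all $N$ and $h$.

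For small $h$, the terms of $S$ containing $\ddot x$ and $\ddot u$ contribute at least $\Theta/2$ per passage. All other contributions are bounded independently of $N$. So $S>0$ for large $N$, contradicting Definition 4.

Hence $p^T\eta_{\dot x}=0$ and $p^T\eta_{\dot u}=0$. Regard $\eta$ as a function of $p$ instead of $\dot u$. Then $\Phi=p\cdot\eta$ has gradient $\eta$, so $\Phi=p\cdot\nabla\Phi$ and $\Phi$ is positively homogeneous of degree one. Its gradient is homogeneous of degree zero and continuous at $0$, hence constant in $p$. Now $p^T\eta_{\dot x}=0$ for all $p$ gives $\eta_{\dot x}=0$. The cases $t_0=a,b$ follow by continuity.

For the second assertion, let $u$ pass through $(t_0,u_0)$ and solve the Euler equation on short intervals to the left and right of $t_0$, with momenta $-e$ and $e$ at $t_0$ respectively. Only one side is used if $t_0$ is an end point. Extend $u$ by constants.

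Let $\vartheta$ be Lipschitz and supported close to $t_0$. The first variation at $u$ in the direction $\vartheta$ is $-2\,\vartheta(t_0)\cdot e$, or $-\vartheta(t_0)\cdot e$ at an end point. Take a narrow hat function $\varphi$ with $\varphi(t_0)=1$, and put $x=u+\varepsilon\varphi e$. Then $J(x,0)<J(u,0)$ for small $\varepsilon>0$. Hence $S<0$, which means that $\eta(t_0,u_0+\varepsilon e,u_0)\cdot e>0$. □

Let $(u,v)$ be a smooth arc in $K$ on $[c,d]\subset I$ with $\mu_1\in K_1^*$ and $u\cdot\mu_1=0$. Let $x$ be a piecewise smooth arc in $K_1$ with the end values of $u$. Extending all three arcs by constants and integrating by parts, we get $S=\int_c^d(\eta+u)\cdot\mu_1\ge0$. Hence
$$J(x,v)\ge J(u,v)\quad\text{on }[c,d]. \tag{5}$$
By (5) and its counterpart, a stationary arc is a saddle point among piecewise smooth arcs.

The next lemma applies Definition 4 to a deliberately expensive extension of such an arc.

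**Lemma 3.** *Let $z=(u,v)$ be stationary for some $L_q$ on $[c,d]\subset I$, and suppose that*
$$d-c\le(b-a)/2,\qquad |z|\le M,\qquad |z(d)-z(c)|\le M(d-c).$$

(a) *For $|x_0|\le M$ and $\eta=\eta(t,x_0,u(t))$,*
$$\big[\eta\cdot L_{\dot x}\big]_c^d+\int_c^d\eta\cdot\mu_1\le C(M). \tag{6}$$

(b) *If also $\int_c^d|\mu|\le M$ and $|\dot z|\le M$ at one end of $[c,d]$, then $|\dot z|\le C(M)$ at the other end.*

**Proof.** (a) Let $\bar v$ be the chord of $v$. On $[c,d]$ we have $J(u,v)\ge J(u,\bar v)\ge-C$, by the saddle property and coercivity. Extend $u$ and $v$ to $I$ by constants. Coercivity gives $J(x_0,v)\le C$ on $I$ for the constant arc $x_0$.

The set $I\setminus(c,d)$ contains an interval of length $(b-a)/4$. On it, add to $u$ a zigzag of amplitude at most one, so steep that $J(u,v)>J(x_0,v)$ on $I$. The slope required depends only on $M$. By Definition 4, $S<0$. The part of $S$ outside $[c,d]$ is bounded in terms of $M$, and the part inside is the left side of (6).

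(b) Convexity and concavity in the velocities give
$$P\cdot\dot z\ge L(t,u,\dot u,v,0)-L(t,u,0,v,\dot v)\ge\theta(|\dot u|)+\theta(|\dot v|)-C .$$
So $|P|\to\infty$ as $|\dot z|\to\infty$, uniformly for $|z|\le M$.

Suppose that the assertion fails along a sequence of arcs. Passing to a subsequence and using symmetry, we may assume that $|L_{\dot x}|\to\infty$ at the uncontrolled end. We may also assume that $(t,u,L_{\dot x}/|L_{\dot x}|)\to(t_0,u_0,e)$ there, and that this end is always $d$ or always $c$. Choose $x_0$ by Lemma 2, for $e$ in the first case and for $-e$ in the second. Then the left side of (6) tends to $+\infty$. This contradicts (a), applied with a larger $M$. □

**Lemma 4.** *Let $\ell:I\to\operatorname{int}K$ be affine. The stationary arcs on $[a,\tau]$ that agree with $\ell$ at $a$ and $\tau$ have speeds bounded uniformly in $\tau\in(a,b]$ and $q\in Q$.*

**Proof.** Write $\ell=(\ell_1,\ell_2)$. Such an arc $z=(u,v)$ satisfies $J(u,\ell_2)\le J(\ell_1,v)$ on $[a,\tau]$. By coercivity,
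$$\int_a^\tau\big[\theta(|\dot u|)+\theta(|\dot v|)\big]\le C(\tau-a)\Big(1+\int_a^\tau|\dot z|\Big).$$
Since $\theta$ is superlinear,
$$\int_a^\tau|\dot z|\le C(\tau-a), \tag{7}$$
and the arcs are uniformly bounded and equicontinuous.

Suppose that $|\dot z_j(t_j)|\to\infty$ for such arcs $z_j$ on $[a,\tau_j]$. We may assume $t_j\to t_0$ and $z_j(t_j)\to z_0=(u_0,v_0)$. We claim that for some $h>0$ the integrals of $|\mu|$ along $z_j$ over $\{|t-t_j|\le h\}$ are bounded.

If $z_0\in\operatorname{int}K$, then $\mu=0$ on that set for small $h$ and large $j$. Otherwise, equicontinuity keeps $t_j$ away from $a$ and $\tau_j$. By Lemma 2, the origin is interior to the convex hull of $\{\eta(t_0,x_0,u_0):x_0\in R^n\}$. Hence some finite convex combination $\bar\eta(t,u)$ of the functions $\eta(t,x_0,u)$ satisfies $\bar\eta(t_0,u_0)\in\operatorname{int}K_1$. For some $c_0>0$, small $h$ and large $j$, it follows that
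$$\bar\eta(t,u_j(t))\cdot\mu_1\ge c_0|\mu_1|\quad\text{for }|t-t_j|\le2h .$$
By (7), there are $c_j\in[t_j-2h,t_j-h]$ and $d_j\in[t_j+h,t_j+2h]$ at which $|\dot z_j|\le C/h$. The corresponding convex combination of the inequalities (6) on $[c_j,d_j]$ bounds $\int|\mu_1|$. The same argument bounds $\int|\mu_2|$, and the claim follows.

Put $h_j=\min\{h,(\tau_j-a)/2\}$. One of the intervals $[t_j-h_j,t_j]$ and $[t_j,t_j+h_j]$ lies in $[a,\tau_j]$. By (7), $\int|\dot z_j|\le Ch_j$. So the half of that interval farther from $t_j$ contains a point $s_j$ with $|\dot z_j(s_j)|\le C$, and the chord between $s_j$ and $t_j$ has bounded slope. Lemma 3(b) now bounds $\dot z_j(t_j)$, a contradiction. □

**Theorem 4 (Existence and regularity).** *Let a single integrand $L$ satisfy (H).*

(a) *For any end values in $\operatorname{int}K$ there is a smooth stationary arc. It is a saddle point among piecewise smooth arcs in $K$, so the min–max and max–min over those arcs are equal and attained.*

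(b) *A saddle point $z$ in $W^{1,r}$ has no singular point $t_0$ with $z(t_0)\in\operatorname{int}K$. In particular it is smooth if $K=R^{n+m}$.*

**Proof.** Part (a) follows from Lemmas 4 and 1, together with (5) and its counterpart.

For (b), suppose that such a point exists. By Theorem 1, the singular set is closed and nowhere dense. So there is a short closed interval on which $z\in\operatorname{int}K$ and whose only singular point is one of its ends, say $[c,t_1]$ with $t_1$ singular. On $[c,t_1)$ the arc is stationary with $\mu=0$. Lemma 3(b) bounds $\dot z(d)$ as $d\uparrow t_1$. This contradicts the description of the singular set in Theorem 1. □

Now let $f^i,g^i$, $i=1,\dots,k$, be positive $C^2$ integrands with integrals $F^i,G^i$. Fix $\lambda>0$ and $0<m_0<m_1$, and put
$$L_q=\sum_{i=1}^k\lambda^i(f^i-q^ig^i),\qquad Q=\Big\{q\ge0:\ m_0\le\sum_iq^i\le m_1\Big\}.$$
Fix end values in $\operatorname{int}K$. Call an arc *admissible* if it is smooth, lies in its cone and has these end values. Consider the following pair, whose differential constraints hold almost everywhere.

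**Primal (FP).** Minimize $q\in Q$ over admissible $(x,y)$, subject to
$$F^i(x,y)=q^iG^i(x,y),\qquad i=1,\dots,k,$$
$$(L_q)_y-D(L_q)_{\dot y}\in-K_2^*,\qquad y\cdot\big[(L_q)_y-D(L_q)_{\dot y}\big]\ge0 .$$

**Dual (FD).** Maximize $p\in Q$ over admissible $(u,v)$, subject to
$$F^i(u,v)=p^iG^i(u,v),\qquad i=1,\dots,k,$$
$$(L_p)_x-D(L_p)_{\dot x}\in K_1^*,\qquad u\cdot\big[(L_p)_x-D(L_p)_{\dot x}\big]\le0 .$$

**Remark 2.** For orthants, these are the integral and differential constraints of the pair (FP′), (FD′) of [1]. Unlike [1], we keep the arcs in the cones, take interior end values, and confine the ratios to $Q$. We also leave the end velocities free, since prescribing them would overdetermine a second order system.

**Theorem 5 (Strong duality).** *Assume (H) and the following bracketing condition.*

(B) *For each $q\in Q$ with $\sum q^i=m_1$, some admissible $x$ satisfies $J_q(x,y)\le0$ for all admissible $y$. For each $q\in Q$ with $\sum q^i=m_0$, some admissible $y$ satisfies $J_q(x,y)\ge0$ for all admissible $x$.*

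*Then there is a triple $(\bar x,\bar y,\bar q)$ that is an efficient solution of both (FP) and (FD). For $k=1$, $\min(\mathrm{FP})=\max(\mathrm{FD})$.*

**Proof.** For a $C^1$ arc $z$, put $\Gamma(z)=s(z)\,(F^i(z)/G^i(z))_{i=1}^k$, where $s(z)>0$ is the number nearest to $1$ for which this vector lies in $Q$. The map $\Gamma$ is continuous. Lemmas 4 and 1 give $\bar q$ and an admissible arc $\bar z=(\bar x,\bar y)$, stationary for $L_{\bar q}$, with $\bar q=\Gamma(\bar z)$. Writing $s=s(\bar z)$, we have
$$J_{\bar q}(\bar z)=(1-s)\sum_i\lambda^iF^i(\bar z).$$
If $s<1$, then $\sum\bar q^i=m_1$ and $J_{\bar q}(\bar z)>0$. But (5) and (B) give $J_{\bar q}(\bar z)\le J_{\bar q}(x,\bar y)\le0$ for a suitable $x$. The case $s>1$ is excluded symmetrically. Hence $s=1$, and the triple is feasible for both problems.

Weak duality follows as in [1]. For feasible $(x,y,q)$ and $(u,v,p)$, inequality (5) and its counterpart give $J_p(x,v)\ge J_p(u,v)=0$ and $J_q(x,v)\le J_q(x,y)=0$. Therefore
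$$\sum_i\lambda^i(q^i-p^i)\,G^i(x,v)\ge0 .$$
So $q\le p$ with $q\ne p$ is impossible. Taking first $p=\bar q$ and then $q=\bar q$ proves efficiency in both problems. □

**Remark 3.** The hypotheses allow arbitrarily fast growth. Take $K=R^2$, zero end values, $\lambda^i=1/k$, $m_0=k/2$, $m_1=2k$, and
$$f^i=1+\dot x^2+\tfrac14(\dot x+\dot y)^2+\varphi^i(t,x,\dot x),\qquad g^i=1+\dot y^2+\chi^i(t,y,\dot y).$$
Here $\varphi^i,\chi^i\ge0$ are any $C^2$ functions that are convex in their last two arguments and at most $1$ where those arguments vanish. Then (H) holds with $\eta=x-u$ and $\xi=v-y$, and (B) holds with the zero arcs.

## 6. Conclusion

Saddle points of regular integrals are smooth outside a closed null set. This cannot be improved even for autonomous self-dual integrands, and for such integrands the restriction to piecewise smooth arcs can open a gap between min–max and max–min. Under (H), with interior end values, there is no such gap and a smooth saddle point exists. In particular, the integrands of Section 4 do not satisfy (H).

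Three questions remain. We do not know whether the gap of Theorem 3 can occur for an autonomous integrand of polynomial growth. Our existence results do not cover end values on the boundary of $K$. Finally, Lemma 2 uses arcs with corners, so Section 5 does not cover velocity-dependent kernels for which Definition 4 is required only of arcs without corners.
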